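# Fault Signal Estimation in Linear Electrical Networks: A Short Proof and a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selvaratnam, Moreschini, Das, Parisini and Sandberg estimate the voltage and current at a fault in an infinite-dimensional linear network, as functions of a candidate location. Their main theorem says that the estimates are measurable in time and exact at the true location. We prove this with a left inverse and Fourier inversion on one vertical line, using neither Hardy spaces nor the Paley–Wiener theorem. No hypothesis is added. The inversion integral is read as a Cesàro limit, and the frequency-domain identities hold wherever both sides are defined, up to removable singularities. At the other locations, one Cauchy integral shows that the time-domain estimates are inverse Laplace transforms, provided the known signals are locally square integrable and the frequency-domain estimates are analytic. The estimates are real when the model is real. Counterexamples show that the original statement is false without these qualifications.

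## I. Introduction

A fault on a power line usually has to be located from measurements made far away from it. Given a network model, one can guess the location, compute the voltage and current that a fault there would have had, and test whether they are plausible. Selvaratnam *et al.* [1] develop this method for linear time-invariant networks with propagation delays. It rests on their main result, [1, Theorem 2], which says that a correct guess returns the true fault signals.

The proof in [1] first constructs an inverse Laplace transform at every candidate location. It bounds the estimator on a half-plane, translates the estimator into $\mathcal H_\infty$ and the data into $\mathcal H_2$, and applies the multiplier and Paley–Wiener theorems. The uniqueness theorem for the Laplace transform then identifies the result at the true location.

Exactness does not need this construction. At the true location the signal to be recovered already exists, and it is determined by its transform on a single line. The proof given here thus *i)* obtains measurability and exactness without the exponential growth bounds, and without requiring the data to vanish initially, *ii)* does so for signals that are only locally integrable, and *iii)* treats Laplace inversion at the other locations separately, by Cauchy's formula. No result of [1] is invoked. Beyond elementary analysis, only the classical Fourier inversion theorems are used.

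Read literally, the statement in [1] is false in four respects. Its frequency-domain identities can fail at isolated points. At an incorrect location, the estimates can fail to be analytic, can be analytic without being transforms of functions, and can be complex in the time domain. Theorem 1 below retains every conclusion of [1, Theorem 2], with a qualification for each of these failures. Exactness in the time domain is affected by none of them.

The closest earlier work is [1] itself, whose April 2025 version contains the only previous proof we know of. A single-phase precursor is [2]. The estimator is due to [1], and Lemmas 1 and 2 below are shorter forms of the calculations in [1, Theorem 1] and [1, Lemmas 3 and 4]. The analytic tools are classical. Cesàro summation of the Laplace inversion integral is treated in [3, Chapter II], and the square-integrable case in [4]. Verifying a Laplace representation by Cauchy's formula is a standard device [5, Chapter 28]. Our contribution is to use these tools in place of the Hardy-space argument, and to supply the counterexamples.

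Section II states the assumptions and defines the estimates. Section III contains the whole proof. The counterexamples, on which the proof does not depend, are in Section IV, and Section V concludes.

### A. Nomenclature

*1) Sets and numbers:* The imaginary unit is $\jmath$. Write $\mathbb C^+_a:=\{s\in\mathbb C\mid \operatorname{Re}s>a\}$ and $\mathbb C^+:=\mathbb C_0^+$. A bar denotes the closure of a set, or the entrywise conjugate of a number or matrix.

*2) Linear algebra:* The Euclidean norm and its induced matrix norm are both $\|\cdot\|$, and $(a,b)$ is a stacked column vector. The $k$th largest singular value of $A$ is $\sigma_k(A)$, and its Moore–Penrose pseudoinverse is $A^\dagger$. If $A$ has full column rank $k$, then $A^\dagger=(A^*A)^{-1}A^*$ is a left inverse of norm $1/\sigma_k(A)$.

*3) Functions:* The unit step is $\mathbf 1$. Capital letters denote Laplace transforms,
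$$F(s)=\mathscr L[f](s):=\int_0^\infty f(t)e^{-st}\,dt,$$
taken as Lebesgue integrals. The class $\mathfrak E(\alpha)$ consists of the locally integrable real vector signals on $[0,\infty)$ that are $O(e^{\alpha t})$ as $t\to\infty$. Their transforms exist and are analytic on $\mathbb C_\alpha^+$. A transfer function $H$ is called *real* if $H(\bar s)=\overline{H(s)}$.

## II. Problem Formulation

### A. Network modelling

The network has four ports. Port $k$ has dimension $n_k\ge1$, voltage $v_k$ and current $i_k$. The fault is attached to Port 4, and the voltage across it is $v_f$. The known and the wanted signals are, respectively,
$$u:=(v_1,i_2,v_3,i_3),\qquad x:=(v_4,i_4,v_f).$$
Candidate locations $d$ range over a compact interval $\mathcal D$ containing the true location $\ell$. Fix $\alpha\in\mathbb R$, $\beta>\max\{0,\alpha\}$ and $\tau\ge0$. The hypotheses of [1, Theorem 2], numbered 1, 2, 4, 6 and 7 there, are as follows.

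**Assumption 1 (Well-posedness).** Every $v_k$ and $i_k$ belongs to $\mathfrak E(\alpha)$.

**Assumption 2 (Network admittance).** For each $d\in\mathcal D$, the matrix $Y(s;d)$, with blocks $Y_{jk}(s;d)\in\mathbb C^{n_j\times n_k}$, is analytic in $s\in\mathbb C_\alpha^+$. On this half-plane,
$$I_j(s)=\sum_{k=1}^4Y_{jk}(s;\ell)V_k(s),\qquad j=1,\dots,4. \tag{1}$$
For some $M\ge1$, the bound $\|Y(s;d)\|\le Me^{\tau\operatorname{Re}s}$ holds on $\overline{\mathbb C_\beta^+}\times\mathcal D$.

**Assumption 3 (Fault model).** The current $i_4$ vanishes before the fault time $t_f>0$. The impedance $\Phi$ is analytic and bounded on $\mathbb C^+$, and
$$v_f(t)=\mathbf 1(t-t_f)v_4(t),\qquad V_f(s)=-\Phi(s)I_4(s) \tag{2}$$
for $t\ge0$ and $s\in\mathbb C^+\cap\mathbb C^+_\alpha$.

**Assumption 4 (Sensing).** For some $M'>0$, the submatrix
$$\underline Y:=\begin{bmatrix}Y_{22}&Y_{24}\\Y_{32}&Y_{34}\end{bmatrix}$$
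satisfies $\sigma_{n_2+n_4}(\underline Y(s;d))\ge M'e^{-\tau\operatorname{Re}s}$ on $\overline{\mathbb C_\beta^+}\times\mathcal D$.

In particular, $\underline Y$ has full column rank on that set.

**Assumption 5 (Initial rest).** The signal $u$ vanishes on $[0,3\tau)$.

### B. Fault signal estimates

The estimator solves the second and third network equations by least squares, and substitutes the solution into the fourth. With all blocks evaluated at $(s;d)$, set
$$\begin{bmatrix}\hat V_2\\ \hat V_4\end{bmatrix}:=\underline Y^\dagger E,\qquad E:=\begin{bmatrix}I_2\\I_3\end{bmatrix}-\begin{bmatrix}Y_{21}&Y_{23}\\Y_{31}&Y_{33}\end{bmatrix}\begin{bmatrix}V_1\\V_3\end{bmatrix}, \tag{3a}$$
$$\hat I_4:=Y_{41}V_1+Y_{42}\hat V_2+Y_{43}V_3+Y_{44}\hat V_4,\qquad \hat V_f:=-\Phi\hat I_4. \tag{3b}$$
The pair $(\hat V_4,\hat I_4)$ is the product $\Psi(Y)U$ of [1], written out. It is defined on $\mathbb C^+_\alpha$. The estimate $\hat V_f$ is defined on $\mathbb C^+\cap\mathbb C^+_\alpha$, which is how its stated domain $\mathbb C^+$ in [1] must be read when $\alpha>0$.

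Let $\hat X:=(\hat V_4,\hat I_4,\hat V_f)$. The time-domain estimate $\hat x=(\hat v_4,\hat\imath_4,\hat v_f)$ of [1] is the integral
$$\hat x_R(t;d):=\frac{e^{\beta t}}{2\pi}\int_{-R}^{R}\hat X(\beta+\jmath\omega;d)e^{\jmath\omega t}\,d\omega \tag{4}$$
with $R=\infty$. Even for a step signal this does not converge absolutely, so a mode of convergence must be specified. For $t\ge0$, we take the Cesàro limit along the integers,
$$\hat x(t;d):=\lim_{k\to\infty}\frac1k\int_0^k\hat x_R(t;d)\,dR, \tag{5}$$
and assign the value zero where the limit does not exist.

*Remark 1 (Consistency):* Definition (5) agrees with the Lebesgue integral, and with the principal value, wherever these exist. For square-integrable integrands, Proposition 1 below shows that it also agrees almost everywhere with the mean-square limit implicit in [1].

Under Assumptions 1–5, [1, Theorem 2] asserts that $\hat x(\cdot;d)$ is a real, measurable inverse Laplace transform of $\hat X(\cdot;d)$ for every $d$. It further asserts that
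$$\hat V_4(s;\ell)=V_4(s),\qquad \hat I_4(s;\ell)=I_4(s),\qquad \hat V_f(s;\ell)=V_f(s) \tag{6}$$
on the respective domains of the estimates, and that
$$\hat x(t;\ell)=x(t)\quad\text{for almost every }t\ge0. \tag{7}$$

## III. Analysis of the Estimator

### A. Algebraic analysis

Two properties can be read off from (3). The second is needed only for the last clause of the theorem.

**Lemma 1 (Exactness).** *Under Assumptions 1–3, each identity in (6) holds at every point $s$ of its domain where $\underline Y(s;\ell)$ has full column rank.*

*Proof:* At $d=\ell$, the second and third equations of (1) say that $E=\underline Y\begin{bmatrix}V_2\\V_4\end{bmatrix}$. Since $\underline Y^\dagger$ is a left inverse, $(\hat V_2,\hat V_4)=(V_2,V_4)$. The fourth equation then gives $\hat I_4=I_4$, and (2) gives $\hat V_f=V_f$. ∎

**Lemma 2 (Growth).** *Under Assumptions 1–4, there is a constant $K$ such that, on $\overline{\mathbb C_\beta^+}\times\mathcal D$,*
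$$\|\hat X(s;d)\|\le Ke^{3\tau\operatorname{Re}s}\|U(s)\|. \tag{8}$$

*Proof:* The number $m:=\max\{M,1/M'\}e^{\tau\operatorname{Re}s}\ge1$ bounds the norms of $\underline Y^\dagger$ and of every submatrix of $Y$. Hence (3) gives, in turn,
$$\|E\|\le2m\|U\|,\qquad\|(\hat V_2,\hat V_4)\|\le2m^2\|U\|,\qquad\|\hat I_4\|\le3m^3\|U\|.$$
Since $\Phi$ is bounded, (8) follows. ∎

### B. Signal estimation

We use Fourier inversion in its textbook form [6, Chapters I and III], applied componentwise.

**Proposition 1 (Fourier inversion).** *Let $g$ belong to $\mathcal L_1(\mathbb R)$ or $\mathcal L_2(\mathbb R)$, let $G$ be its Fourier transform, and put $g_R(t):=\frac1{2\pi}\int_{-R}^RG(\omega)e^{\jmath\omega t}\,d\omega$.*

*(a) (Fejér–Lebesgue) As $k\to\infty$, $\frac1k\int_0^kg_R(t)\,dR\to g(t)$ for almost every $t$.*

*(b) (Plancherel) The Fourier transform maps $\mathcal L_2(\mathbb R)$ onto itself, and $g_R\to g$ in $\mathcal L_2(\mathbb R)$ when $g\in\mathcal L_2(\mathbb R)$.*

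We now state and prove the corrected form of [1, Theorem 2].

**Theorem 1 (Fault signal estimates).** *Suppose Assumptions 1–4 hold.*

1. *For every $d\in\mathcal D$, the estimate $\hat x(\cdot;d)$ is measurable. It is real-valued if $Y(\cdot;d)$ and $\Phi$ are real.*
2. *The identities (6) hold throughout their domains, except possibly at isolated points of the strip $\alpha<\operatorname{Re}s<\beta$. Such points are removable singularities of the estimates, and (6) holds everywhere once they are removed.*
3. *At $d=\ell$, the limit (5) exists almost everywhere and (7) holds. Thus $\hat x(\cdot;\ell)$ is an inverse Laplace transform of $\hat X(\cdot;\ell)$.*
4. *Suppose also that Assumption 5 holds and that $u$ is locally square integrable. Then, for every $d\in\mathcal D$, the limit (5) exists almost everywhere, and*
$$\mathscr L[\hat x(\cdot;d)]=\hat X(\cdot;d)\quad\text{on }\mathbb C^+_\beta$$
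*if and only if $\hat X(\cdot;d)$ is analytic there. When $n_3=n_4$, it is analytic there for every $d$.*

*Proof:* 1) By Assumption 4, $\underline Y^\dagger=(\underline Y^*\underline Y)^{-1}\underline Y^*$ on $\overline{\mathbb C_\beta^+}$, so $\hat X(\cdot;d)$ is continuous there. The means in (5) are therefore continuous in $t$, which makes their set of convergence and their limit measurable. If $Y(\cdot;d)$ and $\Phi$ are real, then so is $\hat X(\cdot;d)$, and the substitution $\omega\mapsto-\omega$ shows that (4) equals its conjugate.

2\) By Lemma 1, (6) can fail only where $\underline Y(s;\ell)$ loses rank, which requires $\operatorname{Re}s<\beta$. Choose a maximal minor of $\underline Y(\cdot;\ell)$ that is non-zero at $s=\beta$. It is analytic on $\mathbb C_\alpha^+$, so its zeros are isolated, and they include every point of rank loss. The right-hand sides of (6) are analytic across these points.

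3\) By Assumption 1 and (2), the function $e^{-\beta t}x(t)$, extended by zero to $t<0$, is integrable. Its Fourier transform is $X(\beta+\jmath\omega)$, which equals $\hat X(\beta+\jmath\omega;\ell)$ by Lemma 1. Proposition 1(a) now gives (7).

4\) Fix $d$ and omit it from the notation. Since $e^{-\beta t}u(t)$ is square integrable, so is $\omega\mapsto\hat X(\beta+\jmath\omega)$, by Proposition 1(b) and (8). It is therefore the Fourier transform of an $\mathcal L_2$ function. By Proposition 1, (5) converges almost everywhere, and $e^{-\beta t}\hat x_R\to e^{-\beta t}\hat x$ in $\mathcal L_2[0,\infty)$. For $s\in\mathbb C_\beta^+$, the Cauchy–Schwarz inequality and Fubini's theorem then give
$$\mathscr L[\hat x](s)=\lim_{R\to\infty}\mathscr L[\hat x_R](s)=\lim_{R\to\infty}\frac1{2\pi}\int_{-R}^R\frac{\hat X(\beta+\jmath\omega)}{s-\beta-\jmath\omega}\,d\omega. \tag{9}$$

Suppose $\hat X$ is analytic on $\mathbb C^+_\beta$. By (8) and Assumption 5, for $\operatorname{Re}z\ge\beta$,
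$$\|\hat X(z)\|\le\rho(\operatorname{Re}z),\qquad \rho(a):=K\int_0^\infty e^{-at}\|u(t+3\tau)\|\,dt.$$
The function $\rho$ is bounded on $[\beta,\infty)$ and tends to zero at infinity. For $R>|s-\beta|$, apply Cauchy's formula on the half-disc $|z-\beta|\le R$, $\operatorname{Re}z\ge\beta$, where $\hat X$ is continuous up to the boundary. The diameter contributes the expression under the last limit in (9). This differs from $\hat X(s)$ by the contribution of the arc, whose norm is at most
$$\frac{R}{2\pi(R-|s-\beta|)}\int_{-\pi/2}^{\pi/2}\rho(\beta+R\cos\theta)\,d\theta.$$
The bound tends to zero by dominated convergence, so $\mathscr L[\hat x](s)=\hat X(s)$.

The converse holds because Laplace transforms are analytic. Finally, if $n_3=n_4$, then $\underline Y$ is square, so $\underline Y^\dagger=\underline Y^{-1}$ and $\hat X$ are analytic on $\mathbb C_\beta^+$. ∎

*Remark 2 (Hypotheses used):* The proofs of Clauses 1–3 do not use the bound on $\|Y\|$, and use only the rank condition from Assumption 4. The argument for Clause 3 also applies at any other $d$. If $\hat X(\cdot;d)$ agrees on the line $\operatorname{Re}s=\beta$ with the Laplace transform of some function, then (5) returns that function almost everywhere. Outside this case and that of Clause 4, convergence of (5) is not claimed.

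## IV. Counterexamples

### A. Assumption verification

One family of networks accounts for all the qualifications in Theorem 1. Let $\mathcal D=[0,1]$, $\ell=\alpha=\tau=0$, $\beta=2$, $t_f=1$, $\Phi=1$ and $n_1=n_2=n_4=1$. Take
$$Y_{22}=1,\qquad Y_{44}=-1,\qquad Y_{34}=p(s;d),\qquad Y_{31}=-d\,q(s),$$
with all other blocks zero. Let $v_4(t)=-i_4(t)=\mathbf 1(t-1)$, so that $V_4(s)=e^{-s}/s$, and define $i_3$ by $I_3(s)=p(s;0)V_4(s)$. Unless stated otherwise, $n_3=1$, $p=1$, $q=0$, and the remaining port signals are zero.

Equations (1) and (2) hold for any $v_1\in\mathfrak E(0)$. In each case below, $i_3$ is bounded, $p$ and $q$ are analytic and bounded on $\mathbb C^+$, and $\|p\|\ge1/3$ for $\operatorname{Re}s\ge2$. Since $\underline Y=\operatorname{diag}(1,p)$ and $\tau=0$, Assumptions 1–5 all hold. By (3a),
$$\hat V_4(s;d)=p(s;d)^\dagger\big(p(s;0)V_4(s)+d\,q(s)V_1(s)\big).$$

### B. Results

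*Case Study 1 (Loss of rank):* Let $p=(s-1)/(s+1)$, so that $i_3(t)=(2e^{1-t}-1)\mathbf 1(t-1)$. Then $\hat V_4(1;\ell)=0\ne V_4(1)$. The exceptional points in Clause 2 can therefore occur.

*Case Study 2 (Redundant sensors):* Let $n_3=2$ and $p=(1,d\,e^{-s})$. All the signals are bounded, and
$$\frac{\hat V_4(s;1)}{V_4(s)}=\frac1{1+e^{-2\operatorname{Re}s}}.$$
This ratio is real-valued and non-constant on every open set. Hence $\hat V_4(\cdot;1)$ is nowhere analytic, and has no inverse Laplace transform. The proof in [1] treats the pseudoinverse as preserving analyticity, which fails here.

*Case Study 3 (Data that are not square integrable):* Let $q(s)=\cos(\log s)$, with the principal logarithm, so that $|q|\le\cosh(\pi/2)$ on $\mathbb C^+$. Let $v_1(t)=1/(t\log^2t)$ on $(0,1/2)$ and zero elsewhere, which is integrable. Then $\hat V_4(\cdot;1)-V_4=qV_1$ is analytic. At $s_k:=e^{k\pi}$, $k\ge1$,
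$$q(s_k)=(-1)^k,\qquad V_1(s_k)\ge\frac1e\int_0^{1/s_k}v_1(t)\,dt=\frac1{e\pi k}.$$
Thus $qV_1$ has infinite variation on every real half-line $[b,\infty)$, $b>0$. A Laplace transform $F$ that exists at $b$, however, satisfies
$$\int_b^\infty|F'(a)|\,da\le\int_0^\infty|f(t)|\int_b^\infty te^{-at}\,da\,dt=\int_0^\infty|f(t)|e^{-bt}\,dt<\infty.$$
Hence $\hat V_4(\cdot;1)$ is not the Laplace transform of a function on any right half-plane, and local square integrability cannot simply be deleted from Clause 4. The proof of [1, Proposition 1] uses this property implicitly, when it places exponentially decaying, locally integrable signals in $\mathcal L_2$.

*Case Study 4 (Complex model):* Let $q=\jmath$ and $v_1=\mathbf 1$. By Remark 2, $\hat v_4(t;1)=v_4(t)+\jmath$ almost everywhere. Assumptions 1–5 alone therefore do not make the estimates real.

## V. Concluding Remarks

Exact recovery of the fault signals follows from a left inverse and Fourier inversion. The exponential bounds and the initial rest condition are used only to identify the estimates as Laplace transforms at incorrect locations. For analytic estimates and locally square-integrable data, they do so by making the arc in Cauchy's formula negligible.

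The corrections leave the localisation principle of [1] intact. Its two cost functions vanish at the true location and fault time because of (7), and of (6) on the line $\operatorname{Re}s=\beta$. Both hold under the original hypotheses. Its transmission line study has $n_3=n_4$, so the estimates there are analytic on $\mathbb C_\beta^+$. With redundant sensors, Case Study 2 shows that analyticity at incorrect locations has to be checked separately.

## References

[1] D. Selvaratnam, A. Moreschini, A. Das, T. Parisini, and H. Sandberg, "Fault localisation in infinite-dimensional linear electrical networks," arXiv:2504.04910, Apr. 2025.

[2] D. Selvaratnam, A. Das, and H. Sandberg, "Electrical fault localisation over a distributed parameter transmission line," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

[3] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.

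[4] D. V. Widder and N. Wiener, "Remarks on the classical inversion formula for the Laplace integral," *Bulletin of the American Mathematical Society*, vol. 44, no. 8, 1938.

[5] G. Doetsch, *Introduction to the Theory and Application of the Laplace Transformation*. Springer, 1974.

[6] E. C. Titchmarsh, *Introduction to the Theory of Fourier Integrals*, 2nd ed. Clarendon Press, 1948.
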